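# Game Connectivity under Random Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game is *connected* if it has a pure Nash equilibrium and best-response paths lead from every non-equilibrium profile to every pure equilibrium. Johnston, Savery, Scott and Tarbush proved that this is typical of many-player games with a pure equilibrium when their exponentially many best responses are drawn independently. We prove that random pairwise interactions are enough. With $n$ players, a fixed number of actions and independent standard Gaussian pairwise payoffs, a polymatrix game conditioned to have a pure equilibrium is connected with probability at least $1-e^{-c\sqrt n}$. The same holds when such interactions, at any fixed intensity, are added to an *arbitrary* anonymous game with bounded payoffs and individual influences of order $1/n$. A simple uncoupled dynamic therefore converges in almost all of these games that have a pure equilibrium. If we drop anonymity and allow any fixed correlation in $(-1,1)$ within each pair, then with high probability every profile at which a fixed positive fraction of the players want to move still reaches every pure equilibrium, by a path of polynomial length.

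## 1 Introduction

Can players who follow simple rules, and who know only their own payoffs, find a pure Nash equilibrium when there is one? Hart and Mas-Colell (2003, 2006) showed that in the worst case they cannot. Johnston, Savery, Scott and Tarbush (2023) showed that in the average case they can. Almost every generic many-player game with a pure equilibrium is connected, and in a connected game the best-response dynamic with inertia converges.

That average is taken over all games. In a game drawn in this way, any move by any player redraws the preferences of everyone else. The many-player games used in applications are very different. They have short descriptions, interactions are pairwise or pass through aggregates, and one player has little effect on another. Johnston et al. identify their uniform weighting as a main caveat. They ask about connectivity in structured classes, including anonymous games.

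There is reason to doubt that connectedness survives. When each influence is small, a player with a clear preference keeps it until many others have moved. There are also far fewer random parameters than action profiles, and connectedness is a statement about every profile. We show that it survives nonetheless. Throughout, the number of actions is fixed and the number of players is large.

**(i) Polymatrix games.** Let every pair of players play a bimatrix game with independent Gaussian payoffs. The resulting game has a pure equilibrium with probability bounded away from zero (Proposition 1). Given that it has one, it is connected with probability at least $1-e^{-c\sqrt n}$ (Theorem 1).

**(ii) Smoothed anonymous games.** Start from any anonymous game with bounded payoffs and influences of order $1/n$, and add Gaussian pairwise interactions of any fixed intensity. Given that the new game has a pure equilibrium, it is again connected with probability at least $1-e^{-c\sqrt n}$ (Theorem 1). The original game may be chosen adversarially, so this is a smoothed guarantee in the sense of Spielman and Teng (2004).

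**(iii) General large games.** We can drop anonymity and also add a deterministic polymatrix game satisfying natural norm bounds. With high probability, every profile at which a fixed positive fraction of the players want to move can then reach every pure equilibrium (Theorem 2). This covers Gaussian polymatrix games with any fixed correlation in $(-1,1)$ within pairs, however close they are to being potential games.

**Roadmap.** Sections 2 and 3 contain definitions. Section 4 states the results, relates them to earlier work and explains the proofs. Section 5 treats dynamics, and Section 6 discusses limitations. The proofs are in Appendices A–F.

## 2 Games

The players are $[n]=\{1,\dots,n\}$, and each has action set $[k]$ with $k\ge2$. The set of *profiles* is $X=[k]^n$, with Hamming distance $d$. We write $(a,x_{-i})$ for the profile obtained from $x$ by giving player $i$ the action $a$. Vector norms are Euclidean and matrix norms are operator norms, unless indicated otherwise.

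Let $f=(f_i)_{i\in[n]}$ be payoff functions on $X$, and let $K\geq 1$.

- We call $f$ **$K$-large** if $|f_i|\le K$, and $|f_i(x)-f_i(y)|\le K/n$ whenever $x$ and $y$ differ only in the action of one player $j\ne i$.
- We call $f$ **$K$-anonymous** if the players can be split into at most $K$ groups so that $f_i(x)$ depends only on $x_i$ and on how many other players in each group use each action.

Different players may have different payoff functions, even within a group. Ordinary anonymous games have one group.

An *interaction matrix* is a real $kn\times kn$ matrix $A$ made up of $k\times k$ blocks $A_{ij}$, with $A_{ii}=0$. The game $g(f,A)$ has payoffs
$$u_i(x)=f_i(x)+\frac1{\sqrt n}\sum_{j\ne i}A_{ij}(x_i,x_j).$$
The games $g(0,A)$ are exactly the *polymatrix games*.

We write $G$ for the random interaction matrix whose entries outside the diagonal blocks are independent standard Gaussians. In $g(f,\sigma G)$, each payoff of $f$ is perturbed by a variable of standard deviation less than $\sigma$. In all our random games, almost surely no player is ever indifferent between two actions, and we assume this from now on.

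## 3 Notions of connectivity

A player is *happy* at $x$ if her action is her best response to $x_{-i}$, and *unhappy* otherwise. The *best-response graph* has vertex set $X$. It has an edge $x\to(a,x_{-i})$ whenever $i$ is unhappy at $x$ and $a$ is her best response. We say that $x$ *reaches* $y$ if there is a directed path from $x$ to $y$, possibly of length zero.

A *sink* has no outgoing edge, and a *source* has no incoming edge. The sinks are the pure Nash equilibria. Following Johnston et al. (2023), a game with at least one sink is **connected** if every non-sink reaches every sink. It is **super-connected** if every non-sink reaches every non-source.

## 4 Main results

**Theorem 1.** *Fix $k\ge2$, $K\ge1$ and $\sigma>0$. There is $c>0$ such that, for all sufficiently large $n$ and every $K$-large, $K$-anonymous $f$,*
$$\mathbb P\big(g(f,\sigma G)\text{ is connected}\ \big|\ g(f,\sigma G)\text{ has a pure Nash equilibrium}\big)\ \ge\ 1-e^{-c\sqrt n}.$$
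*If $k=2$, the same bound holds for super-connectedness. Moreover, for every $k$, with unconditional probability at least $1-e^{-c\sqrt n}$, every non-sink reaches at least a $1-3/n$ fraction of all profiles.*

The case $f=0$ says that Gaussian polymatrix games with a pure equilibrium are typically connected. The last assertion also describes the games without one. With high probability, such a game has a unique minimal nonempty set of profiles closed under best-response moves.

The perturbation cannot be omitted. Consider the two-action game in which each player earns the fraction of opponents who match her. From a profile with a clear majority, only one of the two consensus equilibria can be reached.

The next result controls the event on which we condition.

**Proposition 1.** *In the setting of Theorem 1, the game has a pure Nash equilibrium with probability at least $n^{-C}$, where $C=C(k,K,\sigma)$. If $f=0$, this probability is at least a positive constant depending only on $k$.*

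Theorem 1 rests on the following result, which needs no anonymity.

**Theorem 2.** *Fix $k\ge2$, $K\ge1$, $\sigma>0$ and $\delta\in(0,1]$. There is $c>0$ such that the following holds for all sufficiently large $n$. Let $f$ be $K$-large. Let $M$ be an interaction matrix with $\|M\|\le K\sqrt n$ whose row sums have absolute value at most $Kn^{3/4}$. Then, with probability at least $1-e^{-c\sqrt n}$, every profile of $g(f,M+\sigma G)$ with at least $\delta n$ unhappy players*

- *(a) reaches every profile with at least $\delta n$ happy players by a path of length at most $n^3$, and*
- *(b) reaches at least a $1-3/n$ fraction of all profiles.*

Every pure equilibrium is among the destinations in (a).

**Corollary 1.** *Fix $r\in(-1,1)$. Let the pairs $(A_{ij}(a,b),A_{ji}(b,a))$, for $i<j$ and $a,b\in[k]$, be independent centred Gaussian pairs with unit variances and correlation $r$. Then the conclusion of Theorem 2 holds for $g(f,A)$ for every $K$-large $f$, with $c=c(k,K,r,\delta)$.*

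*Proof.* Let $G'$ be an independent copy of $G$. Set $M=\sqrt{|r|/2}\,(G'\pm G'^{\top})$, using the sign of $r$. Then $A$ has the law of $M+\sqrt{1-|r|}\,G$. By the norm estimate in Lemma 2 and Gaussian tail bounds, $M$ satisfies the hypotheses of Theorem 2 for a suitable $K$, except with probability $e^{-c\sqrt n}$. Now condition on $M$. ∎

For $f=0$ and $r=1$, the game is a potential game and its best-response graph has no cycles. For any fixed $r\in(-1,1)$, with high probability all profiles with at least $\delta n$ happy and $\delta n$ unhappy players lie in a single strongly connected component.

### 4.1 Relationship to earlier work

The closest results are those of Johnston et al. (2023) and their sequel (2026) on games with many actions. Bollobás, Gotsman and Shamir (1993) studied strong connectivity in random subgraphs of the directed cube. Gotsman, Shamir and Lehmann (1988) studied convergence in networks with random truth tables, and Amiet, Collevecchio, Scarsini and Zhong (2021) studied two-action games with independent payoffs.

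In all of these models, a player's responses to different configurations of her inputs are independent. In ours, her random payoffs at adjacent profiles have correlation $1-O(1/n)$. Proposition 1 is a counterpart of the existence results of Rinott and Scarsini (2000) and Daskalakis, Dimakis and Mossel (2011).

For $k=2$ and $f=0$, our best-response moves are the zero-temperature single-spin updates of the asymmetric Sherrington–Kirkpatrick model in a Gaussian field. Attractors and learning in related models have been studied by simulation and by methods of statistical physics (Bastolla and Parisi, 1997; Garnier-Brun, Benzaquen and Bouchaud, 2024; Chan and Galla, 2026). We know of no earlier theorem on reachability from every profile in such models.

Games with small influences have approximate pure equilibria (Kalai, 2004; Azrieli and Shmaya, 2013). Babichenko (2013) proved convergence to approximate equilibria in large two-action anonymous games. Boodaghians, Kulkarni and Mehta (2020) gave a smoothed analysis of network coordination games, where a potential guarantees convergence and the issue is its speed. Theorem 1 concerns exact equilibria and assumes no potential.

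Two ideas below come from Johnston et al. (2023): attaching exceptional profiles to one large component, and crossing an edge by means of a detour. Their detours have length three, whereas ours have polynomial length. Lemma 5 uses Gaussian conditioning in the manner of Bolthausen (2014). Lemma 12 uses a first-moment estimate of overlap-gap type (see Gamarnik, 2021).

### 4.2 Proof approach and intuition

Multiply all payoffs by $\sqrt n$. A typical preference then has strength of order $\sqrt n$, and one opponent's move changes it by order $1$.

**Moving one player.** Suppose we want player $i$ to adopt an action she dislikes. Look for a nearly indifferent *helper* who wants to move, whose move makes that action more attractive to $i$, and who will want to move back once $i$ has switched. Let such helpers move one after another until $i$ is willing to switch. After she does, they return in reverse order. The net effect is that only $i$ has moved. We use this construction at two scales, with an inner set of helpers moving an outer set.

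**Handling every starting profile.** At a given profile, helpers fail to exist with probability about $e^{-c\sqrt n}$. This is far too large for a union bound over $k^n$ profiles. We therefore split the players into three classes. From a profile with many unhappy players, one class on its own reaches exponentially many profiles, and that set is independent of the payoffs of the other two classes, which supply the helpers. Among these profiles we find about $n^{0.6}$, each far from the linear span of the previous ones. Each gives a fresh attempt, and the failure probability drops to $e^{-cn^{1.1}}$.

**Escaping from near-equilibria.** In the set reachable from a non-sink, take two profiles as far apart as possible. Every player on whom they agree must be happy at both. Under the hypotheses of Theorem 1, such pairs do not exist at small distances. A similar estimate then forces the reachable set to contain a profile with many unhappy players, and Theorem 2 applies.

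## 5 Implications for adaptive dynamics

In the *best-response dynamic with inertia*, each player $i$ independently best-responds to the previous profile with a probability $\alpha_i\in(0,1)$, and otherwise repeats her action. This rule is uncoupled and stationary and uses one period of recall. It thus belongs to the class covered by the impossibility theorem of Hart and Mas-Colell (2006).

**Corollary 2.** *Each of the following holds with probability at least $1-e^{-c\sqrt n}$ over the choice of game.*

- *(a) In the setting of Theorem 1, conditioned on the existence of a pure equilibrium: from every initial profile, the dynamic converges almost surely to a pure equilibrium. From every non-equilibrium profile, each pure equilibrium is the limit with positive probability.*
- *(b) In the setting of Theorem 2, without conditioning: if the game has a pure equilibrium, then from every initial profile, almost surely, fewer than $\delta n$ players are unhappy in all sufficiently late periods.*

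*Proof.* We use the standard argument for weakly acyclic games (Young, 2004). The dynamic is a finite Markov chain in which sinks are absorbing and every best-response edge has positive probability. Hence every non-sink that reaches a sink is transient. Apply Theorems 1 and 2. ∎

In particular, in almost all of the games in Theorem 1, a planner who controls only the order of revisions can lead play from any non-equilibrium profile to whichever pure equilibrium she prefers.

## 6 Discussion

Connectedness does not require exponentially many independent payoffs. Random pairwise interactions produce it, even on top of an adversarial large anonymous game. Three limitations should be kept in mind.

First, we prove that paths exist, and we give no polynomial bound on the time an unguided dynamic needs to find them.

Second, the equilibria are those of the perturbed game. With high probability, the perturbation has root-mean-square size $O(\sigma)$ across the players at every profile. It can nevertheless be large for one player at profiles tailored to her, and our paths use such profiles.

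Third, Theorem 2 says nothing about starting profiles with few unhappy players, so we do not claim connectedness for correlated or non-anonymous games.

It would be interesting to treat non-Gaussian interactions, growing numbers of actions, and intensities $\sigma$ that tend to zero.

## Appendix A. Proof of Theorem 2: preliminaries

Dividing all payoffs by $\sigma$ and enlarging $K$, we assume throughout the appendices that $\sigma=1$. We take $n$ sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

We use the Chernoff, Hoeffding and Efron–Stein inequalities (see Boucheron, Lugosi and Massart, 2013). In particular, a sum of independent Bernoulli variables with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. We also use the fact that an $m\times m$ matrix of independent standard Gaussians has norm greater than $2\sqrt m+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).

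Put $A=M+G$ and $h_i(a|x)=\sqrt n\,u_i(a,x_{-i})$. Collect these numbers into vectors $h_i(x)\in\mathbb R^k$ and $h(x)\in\mathbb R^{kn}$. Note that $h_i(x)$ does not depend on $x_i$.

Let $\chi(x)\in\{0,1\}^{kn}$ be the indicator vector of $\{(j,x_j):j\in[n]\}$. Then $\|\chi(x)\|^2=n$ and $\|\chi(x)-\chi(y)\|^2=2d(x,y)$. We have
$$h(x)=F(x)+A\chi(x),$$
where $F(x)$ has entries $\sqrt n f_i(a,x_{-i})$. These entries have absolute value at most $K\sqrt n$, and each changes by at most $K/\sqrt n$ when one player switches.

**Lemma 1.** *Fix $\theta\in(0,1]$ and $C'>0$. Let $W\in\mathbb R^k$ have independent Gaussian coordinates with a common variance in $[\theta n,n]$, and suppose that $\|\mathbb EW\|\le C'\sqrt n$. Let $a\ne b$ and $0<\lambda\le\sqrt n$. With probability at least $c\lambda/\sqrt n$, where $c=c(k,\theta,C')>0$, the largest coordinate is $W_a$, the second largest is $W_b$, and $W_a-W_b<\lambda$.*

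*Proof.* Consider the region where $W_b\in(0,\sqrt n)$, $W_a-W_b\in(0,\lambda)$, and all other coordinates lie in $(-\sqrt n,0)$. It has volume $\lambda n^{(k-1)/2}$, and the density on it is at least $cn^{-k/2}$. ∎

The *advantage* of action $a$ for player $i$ is
$$\operatorname{adv}_i(a|x)=h_i(a|x)-\max_{b\ne a}h_i(b|x).$$
A switch of player $j$ from $e$ to $e'$ **favours** action $a$ of player $i\neq j$ if
$$A_{ij}(a,e')-A_{ij}(a,e)\ \ge\ A_{ij}(b,e')-A_{ij}(b,e)+3\qquad\text{for all }b\ne a.$$
Since $2K/\sqrt n\le1$, such a switch raises the advantage of $a$ by at least $2$, whatever the other players are doing.

Write $a^+$ for the successor of $a$ in the cyclic order on $[k]$. Player $j$ is **$\lambda$-poised** at $x$ if her best action is $x_j^+$, her second best is $x_j$, and $h_j(x_j^+|x)-h_j(x_j|x)<\lambda$.

Fix a partition of $[n]$ into three *classes*, each of size at least $\lfloor n/3\rfloor$. For a class $S$, a player $i$ and actions $a\ne b$, let $H_S(x;i,a,b)$ be the set of $j\in S\setminus\{i\}$ such that

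- the switch of $j$ from $x_j$ to $x_j^+$ favours action $b$ of $i$, and
- the switch of $i$ from $a$ to $b$ favours action $x_j$ of $j$.

Whether $j$ belongs to this set depends only on $x_j$, $A_{ij}$ and $A_{ji}$.

Let $\gamma>0$ be the constant chosen in Lemma 2. Player $i$ is **supported** at $x$ if $|H_S(x;i,a,b)|\ge2\gamma n$ for every class $S$ and all $a\neq b$. She is **tame** at $x$ if she is supported and $\|h_i(x)\|\le n^{0.8}$.

**Lemma 2.** *There are constants $\gamma,\eta>0$ and $C_0\in\mathbb N$ such that the following event $\mathcal E$ has probability at least $1-e^{-c\sqrt n}$.*

- *(E1) $\|G\|\le6\sqrt{kn}$.*
- *(E2) At every profile $x$, at most $\delta n/2$ players $i$ have two coordinates of $h_i(x)$ within $\eta\sqrt n$ of each other.*
- *(E3) At every profile, at most $C_0$ players are unsupported.*
- *(E4) All players are tame at all but a $1/n$ fraction of the profiles.*

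*Proof.* **(E1).** Deleting the diagonal blocks of a matrix at most doubles its norm. So (E1) fails with probability at most $e^{-kn/2}$.

**(E2).** Fix $x$. The difference of two coordinates of $h_i(x)$ is Gaussian with variance $2(n-1)\ge n$. So each player has two close coordinates with probability at most $k^2\eta$, independently of the others. Thus (E2) fails with probability at most $k^n2^n(k^2\eta)^{\delta n/2}$, which is at most $e^{-n}$ for small $\eta$.

**(E3).** Every row and column of $M$ has norm at most $K\sqrt n$. Hence there is a constant $K'$ such that, for each $i$, all entries of $M_{ij}$ and $M_{ji}$ lie in $[-K',K']$ for all but $n/12$ players $j$. Each such $j\in S\setminus\{i\}$ belongs to $H_S(x;i,a,b)$ with probability at least a constant $p_0>0$. Put $\gamma=p_0/20$.

Fix $x$ and a set $I$ of $C_0+1$ players. For $i\in I$, each class contains at least $n/5$ such players $j$ outside $I$. The pairs of blocks $(G_{ij},G_{ji})$ with $i\in I$ and $j\notin I$ are independent. By the Chernoff bound, all members of $I$ are unsupported with probability at most $(3k^2e^{-p_0n/40})^{C_0+1}$. For large $C_0$, a union bound over $x$ and $I$ shows that (E3) fails with probability at most $e^{-n}$.

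**(E4).** Let $z$ be a uniform profile independent of $G$. As above, a given player is unsupported at $z$ with probability at most $e^{-cn}$. Each entry of $G\chi(z)$ is $N(0,n-1)$. Each entry of $M\chi(z)$ has mean at most $Kn^{3/4}$ in absolute value, and is a sum of independent terms whose squared ranges add up to at most $4K^2n$. By Hoeffding's inequality and a union bound, all entries of $h(z)$ are $O(n^{3/4})$ except with probability $e^{-c\sqrt n}$. Markov's inequality now gives (E4). ∎

On (E1), there is a constant $C_1$ such that
$$\|h(x)\|\le C_1n\quad\text{and}\quad\|h(x)-h(y)\|\le C_1\sqrt{n\,d(x,y)}\qquad\text{for all }x,y.\tag{1}$$
Set
$$w=\lfloor n^{0.45}\rfloor,\qquad T=\lceil3n^{0.8}\rceil,\qquad L=\lceil n^{0.6}\rceil.$$
On $\mathcal E$, the number of players who are not tame at any given profile is at most
$$C_0+C_1^2n^{0.4}\le w.\tag{2}$$

## Appendix B. Proof of Theorem 2: moving a single player

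In this appendix and the next, $R$ is any one of the classes, and $P$ and $Q$ are the other two.

A *request* is a triple $(x,i,b)$ with $x\in X$, $i\notin R$ and $b\ne x_i$. A profile $y$ is **$R$-good** if, for every request $(x,i,b)$ with $d(x,y)\le w+1$ and $i$ tame at $y$, the profile $x$ reaches $(b,x_{-i})$ by a path of length at most $n^{1.3}$.

**Plans.** Fix a request $(x,i,b)$, and write $\bar v=(b,v_{-i})$ for any profile $v$. The *pool* consists of the members of $H_Q(x;i,x_i,b)$ who are $w$-poised at $x$.

Put $x^0=x$. For $r=1,\dots,T$, let $l_r$ be the least member $l$ of the pool who has not yet been chosen, is supported at $x$, and satisfies
$$\|h_l(x^{r-1})-h_l(x)\|\le w\quad\text{and}\quad\|h_l(\bar x^{r-1})-h_l(x)\|\le w.\tag{3}$$
Obtain $x^r$ from $x^{r-1}$ by switching $l_r$ to $x_{l_r}^+$. If all these choices are possible, the *plan* of the request is the sequence
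$$x^0,\ x^1,\ \dots,\ x^T,\ \bar x^T,\ \bar x^{T-1},\ \dots,\ \bar x^0.$$
Otherwise the plan is undefined. The $2T$ transitions other than the middle one are its *steps*. They need not be edges of the best-response graph.

**Tests.** We now list the ways in which a request can go wrong. Each is named by a *label*, which is a combinatorial object not depending on $G$. Given $G$, a label specifies a number $\lambda$, a profile $v$ and a set $H$ of players.

- A label of *type $Q$* is a request $(x,i,b)$. It specifies $\lambda=w$, $v=x$ and $H=H_Q(x;i,x_i,b)$.
- A label of *type $P$* consists of a request $(x,i,b)$, a number $r\in[2T]$, and a list of at most $2w$ assignments of actions to players in $P$. It specifies $\lambda=1$. Suppose the plan is defined and its $r$th step switches player $l$ from $a$ to $a'$. Then $v$ is obtained by applying the assignments, in order, to the profile at which this step starts, and $H=H_P(v;l,a,a')$. If the plan is undefined, set $v=x$ and $H=\varnothing$.

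In both cases $x$ is the *base* of the label. The label **fails** if $|H|\ge\gamma n$ and fewer than $\lambda n^{0.49}$ members of $H$ are $\lambda$-poised at $v$. The number of labels whose base lies within distance $w+1$ of a given profile is at most
$$N=\exp(Cw\log n).\tag{4}$$

**Lemma 3.** *On $\mathcal E$, if no label with base within distance $w+1$ of $y$ fails, then $y$ is $R$-good.*

*Proof.* Let $(x,i,b)$ be a request with $d(x,y)\le w+1$ and $i$ tame at $y$.

*The plan is defined.* Since $i$ is supported at $y$, we have $|H_Q(x;i,x_i,b)|\ge2\gamma n-w-1\ge\gamma n$. The label $(x,i,b)$ does not fail, so the pool has at least $wn^{0.49}\ge n^{0.93}$ members. At any stage, at most $T$ of them have been chosen and at most $C_0$ are unsupported. By (1), at most $2C_1^2n(T+1)/w^2=O(n^{0.9})$ violate (3). So a choice is always available.

*The middle transition is an edge.* Tameness and (1) give
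$$\|h_i(x)\|\le n^{0.8}+C_1\sqrt{n(w+1)}\le2n^{0.8},$$
so $\operatorname{adv}_i(b|x)\ge-4n^{0.8}$. Each of the first $T$ switches favours action $b$ of $i$. Hence $\operatorname{adv}_i(b|x^T)\geq 2T-4n^{0.8}>0$, and $x^T\to\bar x^T$ is an edge.

*Each step can be replaced by a path.* Consider a step that starts at $v^0$ and switches $l=l_r$ from $a$ to $a'$. Since $l$ is $w$-poised at $x$, both $x_l$ and $x_l^+$ have advantage greater than $-w$ there. The vector $h_l(v^0)$ equals $h_l(x^{r-1})$ or $h_l(\bar x^{r-1})$. So (3) gives $\operatorname{adv}_l(a'|v^0)>-3w$.

For $q=1,\dots,2w$, choose $j_q\in H_P(v^{q-1};l,a,a')$ who is $1$-poised at $v^{q-1}$, and let $v^q$ result from her best response. Such a player exists. Indeed, $l$ is supported at $x$, and $v^{q-1}$ differs from $x$ in at most $2w+1$ coordinates of $P$, so this set has at least $\gamma n$ members. The corresponding label of type $P$ does not fail.

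Each of these moves favours action $a'$ of $l$, so $a'$ is her best response at $v^{2w}$. Write $\hat v^q=(a',v^q_{-l})$. At $v^{q-1}$, the current action of $j_q$ has advantage greater than $-1$, and the switch of $l$ favours that action. It is therefore the best response of $j_q$ at $\hat v^{q-1}$, and hence also at $\hat v^q$. Thus
$$v^0\to v^1\to\dots\to v^{2w}\to\hat v^{2w}\to\dots\to\hat v^1\to\hat v^0$$
is a directed walk that carries out the step.

Altogether, $x$ reaches $\bar x$ in at most $2T(4w+1)+1\le n^{1.3}$ moves. ∎

For $S\in\{P,Q\}$, let $G_{SR}$ be the submatrix formed by the blocks $G_{jl}$ with $j\in S$ and $l\in R$. The construction was arranged to have the following property.

**Lemma 4.** *For a label of type $S$ with base $x$, the profile $v$ agrees with $x$ on $R$, and the pair $(v,H)$ is determined by the entries of $G$ outside $G_{SR}$.*

*Proof.* No player of $R$ is ever switched, which gives the first claim. The set $H_Q(x;i,x_i,b)$ depends only on blocks whose two indices both lie outside $R$. This settles type $Q$.

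For type $P$, the plan depends in addition on the payoff vectors of players in $Q$ and on which of them are supported. These are determined by blocks with at least one index in $Q$. The same is true of $H_P(v;l,a,a')$, because $l\in Q$. None of these blocks belongs to $G_{PR}$. ∎

## Appendix C. Proof of Theorem 2: finding good profiles

Let $\chi_R(x)$ be the restriction of $\chi(x)$ to the coordinates of players in $R$. For $\theta\in(0,1]$, a sequence of labels with bases $x^{(1)},\dots,x^{(L)}$ is **$\theta$-spread** if each $\chi_R(x^{(\tau)})$ has distance at least $\sqrt{\theta n}$ from the linear span of the preceding ones.

**Lemma 5.** *Fix $\theta\in(0,1]$ and a $\theta$-spread sequence of $L$ labels of the same type $S$. Conditional on any values of the entries outside $G_{SR}$, the probability that (E1) holds and all the labels fail is at most $e^{-cL\sqrt n}$. Here $c$ may depend on $\theta$.*

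*Proof.* Put $\Gamma=G_{SR}$ and $\xi_\tau=\chi_R(x^{(\tau)})$. By Lemma 4, the conditioning fixes the profile $v_\tau$ and the set $H_\tau$ of each label. We may assume that $|H_\tau|\ge\gamma n$ for all $\tau$. The payoffs of the players in $S$ at $v_\tau$ form the vector
$$h_S(v_\tau)=m_\tau+\Gamma\xi_\tau,$$
where $m_\tau$ is also fixed.

Write $\xi_\tau=\pi_\tau+\zeta_\tau$, where $\pi_\tau$ is the orthogonal projection onto the span of $\xi_1,\dots,\xi_{\tau-1}$. Let $\mathcal F_\tau$ be the $\sigma$-field generated by $\Gamma\xi_1,\dots,\Gamma\xi_\tau$. Then $\Gamma\pi_\tau$ is $\mathcal F_{\tau-1}$-measurable. The vector $\Gamma\zeta_\tau$ is independent of $\mathcal F_{\tau-1}$, and its coordinates are independent centred Gaussians of variance $\|\zeta_\tau\|^2\in[\theta n,n]$.

Put $C_2=C_1+6\sqrt k$, and let $B_\tau\in\mathcal F_{\tau-1}$ be the event that $\|m_\tau+\Gamma\pi_\tau\|\le C_2n$. Since $m_\tau+\Gamma\pi_\tau=h_S(v_\tau)-\Gamma\zeta_\tau$, the event (E1) implies every $B_\tau$.

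On $B_\tau$, at least $\gamma n/2$ members of $H_\tau$ have a conditional mean payoff vector of norm at most $C_2\sqrt{2n/\gamma}$. Given $\mathcal F_{\tau-1}$, Lemma 1 shows that these players are $\lambda$-poised independently, each with probability at least $c\lambda/\sqrt n$. The expected number of poised members is therefore at least $c\lambda\sqrt n\geq 2\lambda n^{0.49}$. By the Chernoff bound, on $B_\tau$ the $\tau$th label fails with conditional probability at most $e^{-c\sqrt n}$.

Failure of that label is $\mathcal F_\tau$-measurable. Multiplying the conditional bounds shows that all the $B_\tau$ occur and all the labels fail with probability at most $e^{-cL\sqrt n}$. ∎

**Lemma 6.** *For each $\beta>0$ there is $\theta\in(0,1]$ such that, for large $n$, every subspace of dimension at most $L$ lies within distance $2\sqrt{\theta n}$ of at most $e^{\beta n/2}$ distinct vectors $\chi_R(y)$.*

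*Proof.* The ball of radius $\sqrt n$ in the subspace has a $\sqrt{\theta n}$-net of size at most $(3/\sqrt\theta)^L=e^{o(n)}$. Each vector in question is within $3\sqrt{\theta n}$ of a point of the net. Two vectors close to the same point differ in the actions of at most $18\theta n$ players. For small $\theta$, a Hamming ball of that radius has at most $e^{\beta n/4}$ elements. ∎

The next lemma has a failure probability small enough for a union bound over all profiles.

**Lemma 7.** *Fix $\beta>0$. Let $\mu$ be a probability measure on $X$ determined by the rows of $G$ belonging to players in $R$. Suppose that under $\mu$ the restriction $y_R$ takes no value with probability greater than $e^{-\beta n}$. Then, with $c$ depending also on $\beta$,*
$$\mathbb P\big(\mathcal E\text{ holds and }\mu\{y:y\text{ is not }R\text{-good}\}>n^{-2}\big)\le e^{-cn^{1.1}}.$$

*Proof.* Call this event $\mathcal B$, and take $\theta$ from Lemma 6. Given $G$, sample $y^{(1)},\dots,y^{(L)}$ independently from $\mu$. Let $\mathcal D$ be the event that (E1) holds and there is a $\theta$-spread sequence of failing labels of one type whose $\tau$th base lies within distance $w+1$ of $y^{(\tau)}$ for each $\tau$.

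Given the rows belonging to $R$, the sample is independent of the remaining rows. So (4) and Lemma 5 give
$$\mathbb P(\mathcal D)\le2N^Le^{-cL\sqrt n}.$$

Now fix a realisation of $G$ in $\mathcal B$. By Lemma 3, we can assign to each profile $y$ that is not $R$-good a failing label with base within distance $w+1$ of $y$. For one of the two types $S$, the set $Y$ of profiles assigned a label of type $S$ satisfies $\mu(Y)\ge n^{-2}/2$.

Suppose that $y^{(1)},\dots,y^{(\tau-1)}\in Y$, and let $V$ be the span of the vectors $\chi_R$ of their assigned bases. By Lemma 6, with probability at least
$$n^{-2}/2-e^{-\beta n/2}\ge n^{-3},$$
the next sample lies in $Y$ and $\chi_R(y^{(\tau)})$ has distance more than $2\sqrt{\theta n}$ from $V$. The vector of its assigned base then has distance at least $2\sqrt{\theta n}-\sqrt{2(w+1)}\ge\sqrt{\theta n}$ from $V$.

It follows that $\mathbb P(\mathcal D\mid G)\ge n^{-3L}$ on $\mathcal B$. Since $\log N=o(\sqrt n)$,
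$$\mathbb P(\mathcal B)\le2\big(n^3Ne^{-c\sqrt n}\big)^L\le e^{-c'n^{1.1}}.\qquad∎$$

## Appendix D. Proof of Theorem 2: joining the profiles

Let $\operatorname{Out}_R(x)$ be the set of profiles that $x$ reaches in at most $n$ moves, all made by players in $R$. Let $\operatorname{In}_R(x)$ be the set of profiles that reach $x$ in this way. Both sets are determined by the rows of $G$ belonging to $R$, and their members agree with $x$ outside $R$.

**Lemma 8.** *There is a constant $\beta\in(0,1/5)$ such that the following holds on $\mathcal E$. If $x$ has at least $\delta n$ unhappy players, then $|\operatorname{Out}_R(x)|\ge e^{\beta n}$ for some class $R$. If $x$ has at least $\delta n$ happy players, then $|\operatorname{In}_R(x)|\ge e^{\beta n}$ for some class $R$.*

*Proof.* Consider the first statement. By (E2), some class $R$ contains a set $U$ of at least $\delta n/6$ unhappy players whose best responses at $x$ have advantage greater than $\eta\sqrt n$.

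Choose $0<\varepsilon\le\delta/24$ with $4C_1^2\varepsilon/\eta^2\le\delta/24$. If $d(x,y)\le\varepsilon n$, then by (1) at most $\delta n/24$ players have $\|h_i(y)-h_i(x)\|\ge\eta\sqrt n/2$. So at least $\delta n/12$ members of $U$ have the same action and the same best response at $y$ as at $x$.

Put $m=\lfloor\varepsilon n\rfloor$. There are thus at least $(\delta n/12)^m$ paths from $x$ in which $m$ distinct members of $U$ move to their best responses at $x$. Each endpoint arises from at most $m!\le(\varepsilon n)^m$ of these paths. So there are at least $2^m\ge e^{\varepsilon n/2}$ endpoints. Take $\beta=\varepsilon/2$.

For the second statement, choose $U$ among the happy players and build the paths backwards. If $j$ is happy at $y$, then $(y_j^+,y_{-j})\to y$ is an edge, so the same count applies. ∎

Given a class $R$, order the players with those outside $R$ first. For profiles $y$ and $z$, let $y^r$ agree with $z$ on the first $r$ players and with $y$ on the rest. Thus $y^0=y$ and $y^n=z$. Call $(y,z)$ **$R$-linked** if

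1. $y^r$ is $R$-good for $1\le r\le n-|R|$;
2. $y^r$ is $S$-good for both classes $S\ne R$, for $n-|R|<r\le n$; and
3. every player is tame at $z$.

**Lemma 9.** *On $\mathcal E$, if $(y,z)$ is $R$-linked, then $y$ and $z$ reach each other by paths of length at most $2n^{2.3}$.*

*Proof.* We construct profiles $v^0=y,v^1,\dots,v^n$ with $d(v^r,y^r)\le w$, such that $v^r$ agrees with $y$ on $R$ whenever $r\le n-|R|$.

If $d(v^{r-1},y^r)\le w$, put $v^r=v^{r-1}$. Otherwise the distance is $w+1$. By (2), some player $i$ on whom the two profiles differ is tame at $y^r$. Obtain $v^r$ by switching her to $y^r_i$.

If $r\le n-|R|$, then $i\notin R$ and $y^r$ is $R$-good. For larger $r$, player $i$ lies outside at least one of the two classes for which $y^r$ is good. Both $v^{r-1}$ and $v^r$ are within distance $w+1$ of $y^r$. So in either case they reach each other in at most $n^{1.3}$ moves.

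Finally, $v^n$ differs from $z$ on at most $w$ players, all tame at $z$. We switch them one at a time in the same way. There are at most $n+w\le2n$ switches in total. ∎

*Proof of Theorem 2.* Take $\beta$ from Lemma 8. We apply Lemma 7 to two families of measures. In both, $z$ is a uniform profile.

*First family.* Fix a profile $x$, a class $R$, a choice $Y\in\{\operatorname{Out}_R(x),\operatorname{In}_R(x)\}$, and $r\le n-|R|$. If $|Y|\ge e^{\beta n}$, take the law of $y^r$ when $y$ is uniform on $Y$ and independent of $z$. Otherwise take the uniform measure on $X$. This measure satisfies the hypotheses of Lemma 7 for the class $R$.

*Second family.* Fix a profile $y$, a class $R$ and $r>n-|R|$, and take the law of $y^r$. It does not depend on $G$, and its restriction to each class $S\ne R$ is uniform. Since $\beta<1/5$, it satisfies the hypotheses of Lemma 7 for both such classes.

There are $O(nk^n)$ applications in all. So, with probability at least $1-e^{-c\sqrt n}$, the event $\mathcal E$ holds and each of these measures gives mass at most $n^{-2}$ to the profiles that are not good for the relevant class. Fix such a realisation.

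Let $Y$ be a set $\operatorname{Out}_R(x)$ or $\operatorname{In}_R(x)$ of size at least $e^{\beta n}$. A uniform pair $(y,z)\in Y\times X$ fails to be $R$-linked with probability at most $2n\cdot n^{-2}+1/n=3/n$. By Lemma 9, all but a $3/n$ fraction of the profiles $z$ are therefore joined in both directions to some member of $Y$, by paths of length at most $2n^{2.3}$. Together with Lemma 8, this proves (b).

For (a), let $x$ have at least $\delta n$ unhappy players, and let $x'$ have at least $\delta n$ happy players. Lemma 8 supplies large sets $\operatorname{Out}_R(x)$ and $\operatorname{In}_{R'}(x')$. Some $z$ is joined to both. So $x$ reaches $x'$ in at most $2n+4n^{2.3}\le n^3$ moves. ∎

## Appendix E. Counting equilibria

From now on, $M=0$ and $f$ is $K$-large and $K$-anonymous. Let $Z$ be the number of sinks. Let $p_i(a|x)$ be the probability that $a$ is the best response of $i$ at $x$. By Lemma 1, $p_i(a|x)\ge c_0$ for a constant $c_0>0$. Different players use independent rows of $G$, so
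$$\mathbb EZ=\sum_x\prod_ip_i(x_i|x).$$

We repeatedly use the following observation.

> $(*)$ Let a Gaussian vector in $\mathbb R^k$ have independent coordinates of variance at least $n-1$. Shifting each coordinate by at most $K/\sqrt n$ changes the position of the maximum with probability $O(1/n)$.

Indeed, a change requires two coordinates to be within $2K/\sqrt n$ of each other, and their difference has density $O(n^{-1/2})$.

**Lemma 10.** *Let $1\le t=d(x,y)\le n/2$ and $x_i=y_i$. With probability at least $c\sqrt{t/n}$, player $i$ is happy at $x$ and unhappy at $y$.*

*Proof.* Write $h_i(x)=F_i(x)+W+U$ and $h_i(y)=F_i(y)+W+U'$. Here $W$, $U$ and $U'$ are independent centred Gaussian vectors with independent coordinates of variances $n-1-t$, $t$ and $t$. Put $a=x_i$ and $b=a^+$. With probability at least a positive constant,
$$\|U\|\le\sqrt t\quad\text{and}\quad(U'-U)_b-(U'-U)_a\ge(2K+1)\sqrt t.$$
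Condition on such $U$ and $U'$. By Lemma 1, with probability at least $c\sqrt{t/n}$, action $a$ is best at $x$ and beats $b$ by less than $\sqrt t$. The entries of $F_i(x)$ and $F_i(y)$ differ by at most $Kt/\sqrt n\le K\sqrt t$. So $b$ then beats $a$ at $y$. ∎

**Lemma 11.** *We have $c\le\mathbb EZ\le\mathbb EZ^2\le n^C$.*

*Proof.* The middle inequality holds because $Z$ is a nonnegative integer.

*Lower bound.* We use the standard mean-field form of Jensen's inequality. By Brouwer's theorem there are distributions $q_1,\dots,q_n$ on $[k]$ such that $q_i(a)=\mathbb E\,p_i(a|Y)$, where $Y$ has independent coordinates $Y_i\sim q_i$.

By $(*)$, changing one coordinate of $Y$ changes $p_i(a|Y)$ by $O(1/n)$. The Efron–Stein inequality therefore gives $\operatorname{Var}p_i(a|Y)=O(1/n)$. Also, $p_i(\cdot|Y)$ does not depend on $Y_i$. Using Jensen's inequality and then bounding relative entropy by the $\chi^2$-divergence, we obtain
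$$\begin{aligned}\log\mathbb EZ=\log\mathbb E\prod_i\frac{p_i(Y_i|Y)}{q_i(Y_i)}&\ge-\sum_i\mathbb E\sum_aq_i(a)\log\frac{q_i(a)}{p_i(a|Y)}\\&\ge-\frac1{c_0}\sum_{i,a}\operatorname{Var}p_i(a|Y)\ \ge\ -C.\end{aligned}$$

*Upper bound.* The *table* of a pair $(x,y)$ records, for each anonymity group and each $(a,b)\in[k]^2$, how many players in the group have $(x_i,y_i)=(a,b)$. There are at most $(n+1)^{Kk^2}$ tables. It suffices to show that each contributes $O(1)$ to the expected number of ordered pairs of sinks.

Fix a table. It determines $t=d(x,y)$. Adjacent profiles cannot both be sinks, so assume $t\ne1$.

The random parts of $h_i(x)$ and $h_i(y)$ can be written as $W+U$ and $W-U$. Here $W$ and $U$ are independent centred Gaussian vectors, with independent coordinates of variances $n-1-t_i/2$ and $t_i/2$, where $t_i=t-\mathbf 1\{x_i\ne y_i\}$.

For $t\ge2$, compare this law with the *reference law*, in which the two variances are $n-1-(t-1)/2$ and $t/2$. The ratio of the true density to the reference density is at most $(t/(t-1))^{k/2}$ if $x_i\ne y_i$, and at most $(n/(n-1))^{k/2}$ otherwise. The product of these bounds over all players is at most $4^k$. For $t=0$, take the true law as the reference law.

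Fix one pair $(x^*,y^*)$ with the given table. Let $\nu_i(a,b)$ be the reference probability that $F_i(x^*)+W+U$ and $F_i(y^*)+W-U$ have their maxima at $a$ and $b$, respectively.

Let $(x,y)$ have the same table. The counts of the opponents of $i$ at $x$ and at $x^*$ differ by the switch of at most one opponent. By anonymity and largeness, $F_i(x)$ and $F_i(x^*)$ differ by at most $K/\sqrt n$ in each entry. The same holds for $y$ and $y^*$. By $(*)$,
$$\mathbb P(x\text{ and }y\text{ are sinks})\le4^k\prod_i\big(\nu_i(x_i,y_i)+C/n\big).$$
The sum of the right-hand side over all pairs in $X^2$ is $4^k(1+k^2C/n)^n=O(1)$. ∎

*Proof of Proposition 1.* By Cauchy–Schwarz, $\mathbb P(Z\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2$. So the first claim follows from Lemma 11. For $f=0$ we have $\mathbb EZ=1$, and it remains to show that $\mathbb EZ^2=O(1)$.

For $u\in[0,1]$, let $\psi(u)$ be the probability that two standard Gaussian vectors in $\mathbb R^k$, jointly Gaussian with cross-covariance $(1-u)I$, have their maxima in different positions. Put $\psi_t=\psi(\min\{1,t/(n-1)\})$.

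Expanding in Hermite polynomials shows that $1-\psi(u)$ is a power series in $1-u$ with nonnegative coefficients. So $\psi$ is continuous, increasing and concave, with $\psi(0)=0$ and $\psi(1)=1-1/k$. Symmetry among the actions gives
$$\mathbb EZ^2=1+\sum_{t=1}^n\binom nt\psi_{t-1}^{\,t}(1-\psi_t)^{n-t}\le1+\sum_{t=1}^n\mathbb P\big(\operatorname{Bin}(n,\psi_t)=t\big).$$

Lemma 10 gives $\psi_t\ge c\sqrt{t/n}$ for $t\le n/2$, so $\psi(u)/u\to\infty$ as $u\to0$. Hence $\psi$ has a unique fixed point $u^*\in(0,1)$. Choose a small constant $u_0\in(0,u^*)$, and split the sum into three ranges.

- For $t\le u_0n$ we have $n\psi_t\ge2t$, so each term is at most $e^{-c\sqrt{tn}}$.
- For $t\ge(1-1/(2k))n$, each term is at most $e^{-cn}$, because $\psi\le1-1/k$.
- For the remaining $t$, Stirling's formula and Pinsker's inequality bound the term by $Cn^{-1/2}\exp(-2(t-n\psi_t)^2/n)$. Concavity gives $|\psi(u)-u|\ge c|u-u^*|$ on $[u_0,1]$, so $|t-n\psi_t|\ge c|t-u^*n|-C$.

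The sum over each range is $O(1)$. ∎

## Appendix F. Proof of Theorem 1: escaping from near-equilibria

**Lemma 12.** *There is $\delta=\delta(k,K)>0$ such that, with probability at least $1-e^{-c\sqrt n}$, every non-sink reaches a profile with at least $\delta n$ unhappy players.*

*Proof.* Call $(x,y)$ a *$(t,s)$-pair* if $d(x,y)=t$ and all but at most $s$ of the players with $x_i=y_i$ are happy at both profiles. Suppose that $t\ge1$ and $t+s\le n/2$.

By Lemma 10, a player with $x_i=y_i$ is happy at both profiles with probability at most $p_i(x_i|x)(1-c\sqrt{t/n})$. Sum over $x$, over $y$, and over a set of $s$ exceptional players. Using $p_i(x_i|x)\ge c_0$ for the $t+s$ omitted players, and then Lemma 11, the expected number of $(t,s)$-pairs is at most
$$\mathbb EZ\binom ntk^t\binom nsc_0^{-t-s}\Big(1-c\sqrt{t/n}\Big)^{n/2}\le n^C\Big(\frac{C_3n}t\Big)^t\Big(\frac{C_3n}s\Big)^se^{-c_3\sqrt{tn}}.\tag{5}$$
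Here $c_3,C_3>0$ depend only on $k$ and $K$, and $(C_3n/s)^s$ is read as $1$ when $s=0$.

Since $u\log(C_3/u)=o(\sqrt u)$ as $u\to0$, we can choose $\delta_0\in(0,1/4)$ such that $(C_3n/t)^t\le e^{c_3\sqrt{tn}/2}$ for all $1\le t\le t_0:=\lfloor\delta_0n\rfloor$. Next choose $\delta\in(0,1/8)$ so small that $s_0:=\lfloor2\delta n\rfloor$ satisfies $(C_3n/s_0)^{s_0}\le e^{c_3\sqrt{t_0n}/4}$. By (5) and Markov's inequality, with probability at least $1-e^{-c\sqrt n}$ there is no $(t,0)$-pair with $1\le t\le t_0$ and no $(t_0,s_0)$-pair. Assume this.

Let $Y$ be the set of profiles reachable from a given non-sink, so $|Y|\ge2$. Choose $x,y\in Y$ at maximum distance $t\ge1$. If a player with $x_i=y_i$ were unhappy at either profile, her move would produce a member of $Y$ at distance $t+1$ from the other. So $(x,y)$ is a $(t,0)$-pair, and hence $t>t_0$.

The set $Y$ is connected under Hamming adjacency. It therefore contains a profile $y'$ at distance exactly $t_0$ from $x$. Since $(x,y')$ is not a $(t_0,s_0)$-pair, more than $2\delta n$ players are unhappy at $x$ or at $y'$. One of these two profiles has at least $\delta n$ unhappy players. ∎

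*Proof of Theorem 1.* Take $\delta$ from Lemma 12, and apply Theorem 2 with this $\delta$ and $M=0$. With probability at least $1-e^{-c\sqrt n}$, every non-sink reaches a profile with at least $\delta n$ unhappy players. From there it reaches at least a $1-3/n$ fraction of all profiles, as well as every profile with at least $\delta n$ happy players. In particular, it reaches every sink.

Suppose that $k=2$. Negating all payoffs reverses every edge and exchanges happy and unhappy players. The family $-f$ satisfies the same hypotheses as $f$, and $-G$ has the same law as $G$. So Lemma 12 also shows that, with probability at least $1-e^{-c\sqrt n}$, every non-source is reached from a profile with at least $\delta n$ happy players. Every non-sink then reaches every non-source.

By Proposition 1, conditioning on the existence of a sink multiplies these failure probabilities by at most $n^C$. Decreasing $c$ completes the proof. ∎
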